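# Optimal rates and time horizons for propagation of chaos in General Balls into Bins dynamics with classical limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the General Repeated Balls into Bins process each non-empty bin, out of $L$, releases one ball per step, and a symmetric random rule redistributes these balls. Cancrini and Posta proved propagation of chaos on bounded time intervals when the two-site marginal of the rule is within $O(1/L)$ of a product measure. We find the limits of conditions of this type when that measure is Bernoulli, Poisson or geometric. In these cases let $\kappa(L)$ be $1$, $\log L/\log\log L$ and $\log L$ respectively. The best attainable rate in the condition has order $1/(L\kappa(L))$. Fix a positive density, below one in the Bernoulli case, and initial data converging in Wasserstein distance. For $1\ll m\le L$, the rate $1/(m\kappa(m))$ guarantees propagation of chaos for $o(m)$ steps, but not for $m$ steps. The original condition therefore has horizon $L/\kappa(L)$, and well before that time the worst-case error probability over $T$ steps has order $T/L$. No attainable order of the rate forces the invariant measures to be chaotic. In the Poisson and geometric cases the original condition even allows all but $o(L)$ bins to be empty at equilibrium, and the threshold rate for this is $1/(L\kappa(\kappa(L))^2)$.

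## 1 Introduction

Propagation of chaos replaces a large symmetric system by independent copies of one nonlinear process, see [12]. It is usually proved first on a fixed time interval, and one then asks how long the approximation lasts. For some systems with parallel updates it lasts forever [13]. When it does not, the cause is often in the limiting dynamics, which may have metastable states [1] or fail to relax [11]. Here the limiting dynamics relaxes to a unique equilibrium at each density considered, and the approximation breaks down for a different reason.

The model is the *General Repeated Balls into Bins* (GRBB) process of Cancrini and Posta [6]. At every step one ball leaves each non-empty bin, and the released balls are redistributed among the $L$ bins according to an exchangeable random vector. Independent uniform redistribution gives the process introduced in [2], whose mean field limit, mixing time and maximum load are studied in [4], [5] and [9].

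For general rules, the strongest result we know is Theorem 2.5 of [6]. Its main hypothesis, Condition 2.3 there, asks that the two-site marginal of the rule be within $C/L$ of a product measure in total variation. We call this the *chaotic condition*. The conclusion is that, during a fixed number of steps, the empirical measure makes an error of fixed size with probability $O(L^{-1/2})$. The condition is verified in [6] for the Fermi-Dirac, Maxwell-Boltzmann and Bose-Einstein statistics, whose limits are Bernoulli, Poisson and geometric. Remark 2.6 of [6] asks whether a faster rate in the hypotheses improves the conclusion. Long times and the stationary measure are left open.

We determine how much a two-site hypothesis can give for these three limits, at any positive density (below one in the Bernoulli case). Conservation of the balls restricts the rate in the chaotic condition, and we find the best possible order. The Maxwell-Boltzmann and Bose-Einstein statistics do not attain it. For every attainable rate, and initial data close in Wasserstein distance, we then find the time horizon and the worst-case error probability. The main orders of magnitude are as follows.

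| Limit law | Best attainable rate | Horizon at rate $1/L$ | Horizon at the best rate |
|---|---|---|---|
| Bernoulli | $1/L$ | $L$ | $L$ |
| Poisson | $\log\log L/(L\log L)$ | $L\log\log L/\log L$ | $L$ |
| geometric | $1/(L\log L)$ | $L/\log L$ | $L$ |

In this setting the bound $L^{-1/2}$ of [6] improves to $L^{-1}$, and no faster rate in the chaotic condition improves it further. Even at the best rate the invariant measures need not be chaotic. For the Poisson and geometric limits we also locate the rate beyond which almost all bins can be empty at equilibrium. It lies strictly between the best rate and $1/L$. The negative results concern rules that we construct, and do not assert any failure for the three classical rules themselves.

The mechanism is the following. The limit law gives polynomially small probability, in $m$, to values of order $\kappa(m)$. Emptying a bin that was to receive such a value frees about $\kappa(m)$ balls, and costs no more in total variation than any other change of one bin. The freed balls can be gathered into piles of size of order $m$, which lose at most one ball per step. After order $m$ steps the piles hold a positive fraction of all the balls. To hide the correlations that this creates, we use a known property of pairwise independence: $n$ pairwise independent fair bits can all vanish with probability of order $1/n$ [3, 10].

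Section 2 states the results on rates and horizons and proves the bounds that hold for every rule. Section 3 constructs the rules that attain them. Section 4 treats the invariant measures.

## 2 Setting and main results

For probability measures on $\mathbb Z_+=\{0,1,\dots\}$ we write $\|p-q\|=\frac12\sum_n|p(n)-q(n)|$. When the means are finite, the Wasserstein distance is
$$W(p,q):=\sum_{n\ge1}\big|p[n,\infty)-q[n,\infty)\big|.$$
It dominates $\|p-q\|$ and the difference of the integrals of any 1-Lipschitz function. If the means agree, then $W(p,q)=2\sum_{n\ge1}(p[n,\infty)-q[n,\infty))^+$. We put $\rho(q):=1-q(0)$ and $\operatorname{emp}(\xi):=L^{-1}\sum_x\delta_{\xi_x}$ for $\xi\in\mathbb Z_+^L$. The letters $c,C$ denote positive constants, independent of $L$, of time and of the current configuration, which may change from line to line. Throughout, $L$ is large.

We fix one of three families $(\mu_\rho)_{\rho\in[0,1]}$, where $\mu_\rho$ has mean $\rho$:

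- **(FD)** $\mu_\rho$ is Bernoulli, and $\kappa(x):=1$;
- **(MB)** $\mu_\rho$ is Poisson, and $\kappa(x):=\log x/\log\log x$;
- **(BE)** $\mu_\rho(k)=\rho^k/(1+\rho)^{k+1}$, and $\kappa(x):=\log x$.

In each case $\mu_\rho$ is stochastically increasing in $\rho$, the mass $\mu_\rho(0)$ is strictly decreasing, and
$$\mu_\rho(k)\le\rho\,2^{1-k}\quad(k\ge1),\qquad \sum_kk^2\mu_\rho(k)\le3\rho. \tag{2.1}$$
The function $\kappa$ enters through two tail bounds, valid for large $x$. Let $\chi(k):=\sup_\rho\sum_n(n-k)^+\mu_\rho(n)$. For a suitable constant $C_0$,
$$\chi(k^+(x))\le x^{-2},\qquad k^+(x):=\lceil C_0\kappa(x)\rceil. \tag{2.2}$$
In cases MB and BE, for all $\rho\in(0,1]$,
$$\mu_\rho(k)\ge\rho\,x^{-1/10}\quad\text{for }0\le k\le k^-(\rho,x):=\lceil\rho\,\kappa(x)/30\rceil. \tag{2.3}$$
Indeed, $\mu_\rho(k)$ is nonincreasing in $k$ and is at least $\rho^k\mu_1(k)$. For $k=k^-(\rho,x)$ we have $\rho^{k-1}\ge e^{-\kappa(x)/30}\ge x^{-1/30}$ and $\mu_1(k)\ge x^{-1/30-o(1)}$. In case FD the same formula gives $k^-=1$.

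**Definition 2.1.** A *rule* assigns to each $L$ and each empirical measure $q$ of a configuration in $\mathbb Z_+^L$ an exchangeable random vector $B^{L,q}\in\mathbb Z_+^L$ with sum $\rho(q)L$. Its *accuracy* is
$$\alpha_L:=\sup_q\big\|\operatorname{Law}(B^{L,q}_1,B^{L,q}_2)-\mu_{\rho(q)}\otimes\mu_{\rho(q)}\big\|.$$
The associated GRBB process is the Markov chain
$$\eta_x(t+1)=(\eta_x(t)-1)^++B_x^{L,Q_L(t)},\qquad Q_L(t):=\operatorname{emp}(\eta(t)),$$
where the vector is sampled afresh at each step.

The chaotic condition of [6] is $\alpha_L=O(1/L)$.

**Definition 2.2.** Let $q^-$ be the image of $q$ under $n\mapsto(n-1)^+$, and let $F(q):=q^-*\mu_{\rho(q)}$. The law at time $t$ of the *nonlinear process* started from $q_0$ is $Q(t):=F^t(q_0)$.

The map $F$ preserves the mean. For $\rho<1$, the queue $n\mapsto(n-1)^++B$ with $B\sim\mu_\rho$ has a unique invariant law. By Theorem 4.5 of [6], this law gives mass $1-\rho$ to $0$ and has mean
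$$r(\rho)=\frac{\sum_kk^2\mu_\rho(k)+\rho-2\rho^2}{2(1-\rho)}. \tag{2.4}$$
In the three cases $r(\rho)$ equals $\rho$, $\frac{\rho(2-\rho)}{2(1-\rho)}$ and $\frac{\rho}{1-\rho}$, so it is strictly increasing.

Call a density $r$ *admissible* if $0<r<\infty$, with $r<1$ in case FD. For such $r$, let $\rho_r$ solve $r(\rho_r)=r$ and let $\pi_r$ be the corresponding invariant law. Then $F(\pi_r)=\pi_r$. Coupling the queues shows that $\pi_r$ is stochastically increasing in $r$, so $W(\pi_r,\pi_{r'})=|r-r'|$.

### 2.1 The best rate in the chaotic condition

**Theorem 2.3.** *In each of the three cases, every rule has $\alpha_L\ge c/(L\kappa(L))$, and some rule has $\alpha_L\le C/(L\kappa(L))$.*

**Proof.** The rule is constructed in Section 3.2. For the lower bound, take a state with $N=\lfloor L/2\rfloor$ non-empty bins, let $B$ be its reassignment vector, and put $\rho=N/L$. If $B_1\ge1$, the other coordinates sum to at most $N-1$. By exchangeability,
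$$\mathbb E\big[\mathbf 1(B_1\ge1)(B_2-\rho)\big]\le\mathbb P(B_1\ge1)\Big(\frac{N-1}{L-1}-\rho\Big)=-\mathbb P(B_1\ge1)\frac{1-\rho}{L-1}.$$
Let $K=k^+(L)$. The function $(i,j)\mapsto\mathbf 1(i\ge1)(j\wedge K-\rho)$ has oscillation $K$, and its mean under $\mu_\rho\otimes\mu_\rho$ is at least $-L^{-2}$. The left side above is therefore at least $-L^{-2}-K\alpha_L$. Hence
$$K\alpha_L+L^{-2}\ge\big(1-\mu_\rho(0)-\alpha_L\big)\frac{1-\rho}{L-1},$$
which gives $\alpha_L\ge c/(LK)$. ∎

**Remark 2.4.** Conditioning a product measure on its sum classically gives errors of order $1/L$, see [8] and Section 3 of [6]. With $L$ balls, the probability that a given bin receives none is $(1-1/L)^L$ for the Maxwell-Boltzmann statistics and $(L-1)/(2L-1)$ for the Bose-Einstein statistics. Both differ from their limits by order $1/L$. These two rules thus miss the best accuracy by a factor of order $\kappa(L)$.

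### 2.2 The time horizon of the GRBB process

Let $m=m_L$ satisfy $m\to\infty$ and $m\le L$, and put
$$\varepsilon:=\frac1{m\kappa(m)},\qquad\beta:=\varepsilon+\frac1L\le\frac2m. \tag{2.5}$$
By Theorem 2.3, these $\varepsilon$ cover all attainable vanishing rates, up to constants.

**Theorem 2.5.** *Let $q_0$ have admissible mean, let $\delta,A>0$, and consider a rule with $\alpha_L\le A\varepsilon$. There are $c,C>0$, depending only on the family, $q_0$, $\delta$ and $A$, such that the following holds for large $L$. For every initial configuration with $W(Q_L(0),q_0)\le c$ and every $1\le T\le cm$,*
$$\mathbb P\Big(\max_{t\le T}W(Q_L(t),Q(t))>\delta\Big)\le C\,T\beta.$$

Both the bound and the range of $T$ are optimal, already in total variation and when the nonlinear process is stationary.

**Theorem 2.6.** *Let $r$ be admissible. There are a rule with $\alpha_L=O(\varepsilon)$ and constants $\delta,c>0$ with the following property. Suppose that $Q_L(0)$ is deterministic and $W(Q_L(0),\pi_r)\to0$, and set*
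$$p_L(T):=\mathbb P\Big(\max_{t\le T}\|Q_L(t)-\pi_r\|>\delta\Big).$$
*Then, for large $L$:*

1. *$p_L(T)\ge c\,T\beta$ for all $1\le T\le m$;*
2. *$p_L(m)\ge c$, and $p_L(m)\to1$ if $m=o(L)$.*

**Remark 2.7.** The chaotic condition corresponds to $m=L/\kappa(L)$, for which $\beta$ has order $1/L$. In cases MB and BE the rule of Theorem 2.6 then has error probability $O(1/\kappa(L))$ up to time $cL/\kappa(L)$, and error probability tending to one by time $L/\kappa(L)$.

Taking $m=L$ and $T=1$ shows that no attainable order of the rate gives an error probability $o(1/L)$. A random permutation makes the initial law symmetric without changing $Q_L$. So for the three classical limits, this settles the question in Remark 2.6 of [6]. Note that Theorem 2.5 asks for initial closeness in $W$, which is more than the closeness in total variation assumed in [6].

Theorem 2.6 is proved in Section 3.3. The proof of Theorem 2.5 uses three lemmas.

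### 2.3 Proof of the upper bound

The first lemma concerns the nonlinear process. For our families it extends Theorem 4.9 of [6], which assumes $r<1$ and an exponential moment. Nonexpansiveness is an instance of the principle of Crandall and Tartar [7], and the convergence proof is a LaSalle invariance argument. Related relaxation results in continuous time are in [11].

We will use the following drift bound. Given $\rho_+<1$, there are $\lambda>0$ and $\Lambda<1$ such that
$$\sum_ke^{\lambda(k-1)}\mu_\rho(k)\le\Lambda\qquad\text{for all }\rho\le\rho_+. \tag{2.6}$$
Consequently, if $\rho(q)\le\rho_+$,
$$\sum_ne^{\lambda n}F(q)(n)\le\Lambda\sum_ne^{\lambda n}q(n)+e^\lambda. \tag{2.7}$$
Sets of the form $\{q:\sum_ne^{\lambda n}q(n)\le C\}$ are compact for $W$.

**Lemma 2.8.** *The map $F$ preserves stochastic order, and $W(F(q),F(q'))\le W(q,q')$. If $q$ has admissible mean $r$, then $W(F^t(q),\pi_r)\to0$. The convergence is uniform on $W$-compact sets of measures with admissible means.*

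**Proof.** Write $\rho=\rho(q)$, $\rho'=\rho(q')$ and $d_n=q[n,\infty)-q'[n,\infty)$ for $n\ge1$, so that $d_1=\rho-\rho'$. Define
$$\sigma(k):=\frac{\mu_\rho[k,\infty)-\mu_{\rho'}[k,\infty)}{\rho-\rho'},\qquad k\ge1,$$
with $\sigma=\delta_1$ if $\rho=\rho'$. This is a probability measure with $\sigma(1)>0$. From
$$F(q)-F(q')=(q^--q'^-)*\mu_\rho+q'^-*(\mu_\rho-\mu_{\rho'})$$
we see that the tail differences of $F(q)$ and $F(q')$ form the vector $d\Pi$. Here $\Pi$ is the stochastic matrix on $\{1,2,\dots\}$ given by
$$\Pi(i,n)=\mu_\rho(n+1-i)\quad(i\ge2),\qquad\Pi(1,\cdot)=\sigma*q'^-.$$
This proves the first sentence.

The functions $q\mapsto W(F^t(q),\pi_{\operatorname{mean}(q)})$ are therefore 2-Lipschitz, uniformly in $t$. It remains only to prove convergence on a dense set, and we take $q$ finitely supported with $q(0)>0$.

We claim that $\rho_+:=\sup_t\rho(F^t(q))<1$. In case FD this holds because $\rho_+\le r$. In the other cases $\mu_\rho(0)\ge1/e$. Considering $n$ steps without arrivals gives $\pi_{r'}(n)\le e^n(1-\rho_{r'})$, which tends to $0$ as $r'\to\infty$. Thus $q$, and with it its whole orbit, is stochastically dominated by some $\pi_{r'}$. This proves the claim.

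By (2.7) the orbit has a limit point $p$ for $W$, and $p$ has mean $r$. Let $D$ be the limit of the nonincreasing sequence $W(F^t(q),\pi_r)$. By continuity, $W(F^t(p),\pi_r)=D$ and $\rho(F^t(p))\le\rho_+$ for all $t$.

Suppose that $D>0$. The tail differences of $p$ and $\pi_r$ sum to zero, so they take both signs. For each pair $(F^t(p),\pi_r)$ the vectors $d$ and $d\Pi$ have the same $\ell^1$ norm, so no coordinate of $d\Pi$ receives contributions of both signs. Moreover $\Pi(i,\max(i-1,1))>0$ for all $i$. A strict sign at position $i$ therefore reappears at position $\max(i-1,1)$ one step later. After finitely many steps position $1$ carries both signs, which is impossible. ∎

The second lemma collects what the two-site marginal tells us about one step.

**Lemma 2.9.** *Let $B$ be exchangeable with sum $\rho L$, and let its two-site marginal be within $\alpha\le1$ of $\mu_\rho\otimes\mu_\rho$. For $k\ge1$ and functions $g_x:\mathbb Z_+\to[0,h_x]$,*
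$$\mathbb E(B_1-k)^+\le\chi(k)+k\alpha, \tag{2.8}$$
$$\operatorname{Var}\Big(\frac1L\sum_xg_x(B_x)\Big)\le\frac1{L^2}\sum_x\mathbb E\,g_x(B_1)^2+3\alpha\Big(\frac1L\sum_xh_x\Big)^2. \tag{2.9}$$
*If $\zeta\in\mathbb Z_+^L$ has average at most $\bar r$, then $V:=W(\operatorname{emp}(\zeta+B),\operatorname{emp}(\zeta)*\mu_\rho)$ satisfies $V\le2$ and*
$$\mathbb P(V>u)\le C(\bar r)\,(\alpha+1/L)\,u^{-4},\qquad0<u\le1. \tag{2.10}$$

**Proof.** Since $\mathbb EB_1=\rho$, we have $\mathbb E(B_1-k)^+=\rho-\mathbb E(B_1\wedge k)$, which gives (2.8). The two-site marginal is within $3\alpha$ of the product of its own marginals. Each covariance in (2.9) is therefore at most $3\alpha h_xh_y$.

The two measures defining $V$ have equal means, and both are at distance $\rho$ from $\operatorname{emp}(\zeta)$. So $V\le2$ and $V=2\sum_{n\ge1}(s_n-S_n)^+$, where
$$S_n=\frac1L\sum_x\mathbf 1(\zeta_x+B_x\ge n),\qquad s_n=\frac1L\sum_x\mu_\rho[n-\zeta_x,\infty).$$
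Sites with $\zeta_x\ge n$ contribute equally to $S_n$ and $s_n$. Separating the sites with $\zeta_x\le k$ from the others, we obtain
$$\sum_{n>2k}(s_n-S_n)^+\le\frac1L\sum_x\sum_{n>\max(2k,\zeta_x)}\mu_\rho[n-\zeta_x,\infty)\le\chi(k)+\frac{\bar r}k.$$
This is at most $u/4$ for some $k\le C/u$. By (2.9) and $|\mathbb ES_n-s_n|\le\alpha$, we have $\mathbb E(S_n-s_n)^2\le1/L+4\alpha$. Hence
$$\mathbb P(V>u)\le\mathbb P\Big(\sum_{n\le2k}|S_n-s_n|>\frac u4\Big)\le\frac{16(2k)^2}{u^2}\Big(\frac1L+4\alpha\Big).\qquad∎$$

The third lemma says that a sum of such errors is not much more likely to be large than its largest term.

**Lemma 2.10.** *Let $\theta\in(0,1]$ and $b>0$. Let $X_1,\dots,X_n\ge0$ be adapted to a filtration $(\mathcal F_i)$, with*
$$\mathbb E[X_i\mid\mathcal F_{i-1}]\le\frac\theta{8n},\qquad\mathbb P(X_i>u\mid\mathcal F_{i-1})\le b\,u^{-4}\quad(0<u\le1).$$
*Then $\mathbb P(\sum_iX_i>\theta)\le C(\theta)\,nb$.*

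**Proof.** We may assume that $nb<1$. Put $u=(nb)^{1/8}$. If the sum exceeds $\theta$, then some $X_i$ exceeds $\theta/2$, or two of them exceed $u$, or $\sum_i(X_i\wedge u)>\theta/2$. The first two events have probabilities at most $16\theta^{-4}nb$ and $(nbu^{-4})^2=nb$. Since $e^y\le1+2y$ on $[0,1]$,
$$\mathbb E\exp\Big(\frac1u\sum_i(X_i\wedge u)\Big)\le e^{\theta/(4u)}.$$
The third event thus has probability at most $e^{-\theta/(4u)}\le C(\theta)u^8$. ∎

**Proof of Theorem 2.5.** Let $r$ be the mean of $q_0$. Decrease $\delta$ so that all densities in $[r-\delta,r+\delta]$ are admissible and $\rho_+:=\rho_r+\delta<1$. Take $\lambda,\Lambda$ as in (2.6), put $\theta=\delta/100$, and require $c\le\theta$.

Define $V_t:=W(Q_L(t),F(Q_L(t-1)))$. Given the past, (2.10) shows that $V_t>u$ has probability at most $C\beta u^{-4}$. Since $V_t\le2$, its conditional mean is at most $C\beta^{1/5}$. By Lemma 2.8,
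$$W\big(Q_L(t),F^{t-t'}(Q_L(t'))\big)\le\sum_{i=t'+1}^tV_i. \tag{2.11}$$

Fix $t_0\ge1$ such that $W(Q(t),\pi_r)\le\theta$ for $t\ge t_0$. By Lemma 2.10, outside an event of probability $C\beta$ we have $W(Q_L(t),Q(t))\le2\theta$ for all $t\le t_0$. By the Markov property at $t_0$, it suffices to assume $W(Q_L(0),\pi_r)\le3\theta$ and prove
$$\mathbb P(\tau\le T)\le CT\beta,\qquad\tau:=\inf\{t:W(Q_L(t),\pi_r)>\delta/2\}.$$
Set $K=k^+(m)$, $R=\lceil\log^2m\rceil$ and $\ell=\lceil\log^3m\rceil$. Note that $K\alpha_L\le C/m$.

*Step 1: few balls lie above height $R$.* Define
$$\varphi(y):=\int_{-\infty}^y\min\{1,e^{\lambda(z-R)}\}\,dz,\qquad\Phi_t:=\frac1L\sum_x\varphi(\eta_x(t)).$$
The function $\varphi$ is increasing and 1-Lipschitz, and $\varphi(y)\ge(y-R)^+$. By dominated convergence $\int\varphi\,d\pi_r\to0$, so $\Phi_0\le4\theta$.

The slope of $\log\varphi'$ lies in $[0,\lambda]$. Therefore, for all real $y$ and $z$,
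$$\varphi(y+z)-\varphi(y)\le\varphi'(y)\frac{e^{\lambda z}-1}\lambda.$$
Together with (2.6), this gives, for $\rho\le\rho_+$ and $n\in\mathbb Z_+$,
$$\sum_k\varphi\big((n-1)^++k\big)\mu_\rho(k)\le\varphi(n)+Ce^{-\lambda R}\,\mathbf 1(n=0)\le\varphi(n)+\frac1m. \tag{2.12}$$

Let $\zeta_x=(\eta_x(t)-1)^+$ and let $B$ be the next reassignment. Then $\Phi_{t+1}\le Z_{t+1}+D_{t+1}$, where
$$Z_{t+1}:=\frac1L\sum_x\varphi\big(\zeta_x+(B_x\wedge K)\big),\qquad D_{t+1}:=\frac1L\sum_x(B_x-K)^+.$$
On $\{t<\tau\}$, inequality (2.12) gives
$$\mathbb E[Z_{t+1}\mid\mathcal F_t]\le\Phi_t+\frac1m+K\alpha_L\le\Phi_t+\frac Cm.$$

For the variance, apply (2.9) with $g_x(k)=\varphi(\zeta_x+(k\wedge K))-\varphi(\zeta_x)$ and $h_x=K\varphi'(\zeta_x+K)$. We have $\mathbb E\,g_x(B_1)^2\le3+K^2\alpha_L\le4$. Separating the sites with $\zeta_x>R/2$,
$$\frac1L\sum_xh_x\le Ke^{\lambda(K-R/2)}+\frac{2(r+1)K}R\le1.$$
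Thus $\operatorname{Var}(Z_{t+1}\mid\mathcal F_t)\le C\beta$. Let $\mathcal M_t=\sum_{i=1}^t(Z_i-\mathbb E[Z_i\mid\mathcal F_{i-1}])$. By Doob's inequality, $\max_{t\le T}\mathcal M_t\le\theta$ outside an event of probability $CT\beta$.

By (2.8), $\mathbb E[D_{t+1}\mid\mathcal F_t]\le C/m$, which is at most $\theta/(8T)$ if $c$ is small. Also $D_{t+1}\le W(\operatorname{emp}(B),\mu_\rho)+m^{-2}$, where $\rho=\rho(Q_L(t))$. So (2.10) with $\zeta=0$ gives $\mathbb P(D_{t+1}>u\mid\mathcal F_t)\le C\beta u^{-4}$ for $2m^{-2}\le u\le1$. For smaller $u$ this bound is trivial. By Lemma 2.10, $\sum_{t\le T}D_t\le\theta$ outside an event of probability $CT\beta$.

Outside these two events, and for $c$ small,
$$\Phi_t\le\Phi_0+\frac{CT}m+\mathcal M_t+\sum_{i\le T}D_i\le7\theta\qquad\text{for all }t\le T\wedge\tau. \tag{2.13}$$

*Step 2: the process follows $F$ over short intervals.* Split $\{1,\dots,T\}$ into consecutive intervals of length $\ell$, the last possibly shorter. Since $C\beta^{1/5}\le\theta/(8\ell)$, Lemma 2.10 applies to the $V_t$ in each interval. Outside an event of probability $CT\beta$, their sum over every interval is at most $\theta$. By (2.11),
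$$W\big(Q_L(t),F^{t-t'}(Q_L(t'))\big)\le2\theta\qquad\text{if }0\le t'\le t\le T,\ t-t'\le\ell. \tag{2.14}$$

*Step 3: conclusion.* Assume (2.13), (2.14) and $\tau\le T$. If $\tau\le\ell$, then (2.14) with $t'=0$ gives $W(Q_L(\tau),\pi_r)\le5\theta$, a contradiction.

Otherwise, let $q=Q_L(\tau-\ell)$ and let $\tilde q$ be its image under $n\mapsto n\wedge R$. By (2.13), $W(q,\tilde q)\le7\theta$. Since the number of balls is conserved, the mean $\tilde r$ of $\tilde q$ satisfies $|\tilde r-r|\le10\theta$.

The orbit of $\tilde q$ stays within distance $\delta$ of $\pi_r$, so (2.7) applies along it. After $O(R)$ steps the orbit is in the fixed compact set
$$\Big\{p:\ W(p,\pi_r)\le\delta,\ \sum_ne^{\lambda n}p(n)\le1+\frac{e^\lambda}{1-\Lambda}\Big\}.$$
As $\ell/R\to\infty$, Lemma 2.8 gives $W(F^\ell(\tilde q),\pi_{\tilde r})\le\theta$. Hence
$$W(Q_L(\tau),\pi_r)\le2\theta+7\theta+\theta+10\theta<\delta/2,$$
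again a contradiction. ∎

## 3 Extremal occupancy models

All our examples come from one construction. We start from independent occupation numbers, create some piles, and then restore the correct total by changing the number of bins that receive a large value $K$.

### 3.1 A general construction

**Proposition 3.1.** *Let $N\in[L^{2/5},L]$ be an integer, $\rho=N/L$ and $\mu=\mu_\rho$. Let $J,K,s\ge1$ and $M,b\ge0$ be integers, and let $Y$ be a random variable in $\mathbb Z_+$ with $s\,\mathbb EY=b$. Put $p=\min\{\mu(0),\mu(J)\}$ and $w=L\min\{p,\mu(1),\mu(K)\}$, and assume*
$$sY\le M\le pL/4,\qquad w\ge NL^{-1/10},\qquad Jb+K\le w/8. \tag{3.1}$$
*For $L$ larger than an absolute constant, one can construct from $Y$ and independent randomness an exchangeable vector $B\in\mathbb Z_+^L$ with sum $N$ such that*
$$\|\operatorname{Law}(B_1,B_2)-\mu\otimes\mu\|\le C\Big(\frac{|s^2\operatorname{Var}Y-M/2|}{L^2}+\frac b{sL}+\frac{\rho+Jb}{LK}+\frac{K^2}{L^2}\Big), \tag{3.2}$$
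*with $C$ absolute. Moreover, outside an event of probability at most $L^{-4}$, at least $Y$ coordinates of $B$ are equal to $sJ$.*

We call these $Y$ coordinates *piles*.

**Proof.** The *histogram* of a vector $\xi$ is $\sum_x\delta_{\xi_x}$. We write $|\cdot|$ for the $\ell^1$ norm of a signed measure. For a random signed measure $H$, set
$$\Gamma(H):=\mathbb E[H\otimes H-\operatorname{diag}H].$$
If $H$ is a histogram of mass $L$, a uniformly random arrangement of its values has two-site marginal $\Gamma(H)/(L(L-1))$.

*Step 1: independent values.* Mark each site independently with probability $p\le1/2$. Give each marked site the value $0$ or $J$ by a fair coin. Give each unmarked site an independent value with law $(\mu-\frac p2(\delta_0+\delta_J))/(1-p)$. The resulting values are i.i.d. with law $\mu$, so their histogram $H_0$ satisfies $\Gamma(H_0)=L(L-1)\,\mu\otimes\mu$.

Let $I$ be the indicator that at least $2M$ sites are marked. If $I=1$, call the first $2M$ marked sites the *block*. If $I=0$, the block is empty. Let $\mathcal G$ be generated by the marks and by the values outside the block. Let $\bar H$ be the $\mathcal G$-measurable histogram obtained by giving half of the block the value $J$ and the other half the value $0$. With $f=\delta_J-\delta_0$, we can write
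$$H_0=\bar H+IX_0f,$$
where $X_0+M$ is binomial with parameters $(2M,1/2)$ and independent of $\mathcal G$.

Put $\Delta_0=\sum_kkH_0(k)-N$ and $\bar\Delta=\sum_kk\bar H(k)-N$. Then $\Delta_0=\bar\Delta+IJX_0$ and $\bar\Delta=\mathbb E[\Delta_0\mid\mathcal G]$.

*Step 2: piles.* Take $Y$ independent of Step 1, and define
$$X:=b-sY,\qquad H_1:=\bar H+IXf.$$
Since $0\le sY\le M$ and $b\le M$, this is a histogram. When $I=1$ the block now contains $M-b+sY\ge Y$ zeros. Both $X$ and $X_0$ are centered and independent of $\mathcal G$, so
$$\Gamma(H_1)-\Gamma(H_0)=\mathbb P(I=1)\,\big(s^2\operatorname{Var}Y-M/2\big)\,f\otimes f. \tag{3.3}$$
If $I=1$, change $Y$ zeros of the block into $sJ$. The total number of balls is now $N+\Delta$, where
$$\Delta:=\bar\Delta+IJb$$
is $\mathcal G$-measurable. In particular the total does not depend on $Y$.

*Step 3: restoring the total.* Round $\Delta/K$ at random to an integer $U$, with $|U-\Delta/K|<1$ and $\mathbb E[U\mid\mathcal G,Y]=\Delta/K$. Put $U'=\Delta-KU$, so that $|U'|\le K-1$ and $\mathbb E[U'\mid\mathcal G,Y]=0$. Define
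$$G:=IY(\delta_{sJ}-\delta_0)+U(\delta_0-\delta_K)+U'(\delta_0-\delta_1),\qquad H_2:=H_1+G.$$
The integer-valued signed measure $H_2$ has mass $L$ and first moment $N$.

Let $\mathcal E$ be the event that $I=1$, that $|\bar\Delta|\le w/8$, and that each of the values $0,1,K$ is taken by at least $w/4$ unmarked sites. On $\mathcal E$ we have $|U|+|U'|\le|\Delta|+K\le w/4$. The last two terms of $G$ can then be realized by changing unmarked sites only. So on $\mathcal E$ the measure $H_2$ is a histogram that contains the $Y$ piles.

Set $H_3=H_2$ on $\mathcal E$ and $H_3=(L-N)\delta_0+N\delta_1$ otherwise. Let $B$ be a uniformly random arrangement of $H_3$.

We now bound $\mathbb P(\mathcal E^c)$. The number of marked sites is binomial with mean $pL\ge\max(4M,w)$. Each of the three counts of unmarked sites is binomial with mean at least $w/2$. By Jensen's inequality and (2.1),
$$\mathbb Ee^{z\bar\Delta}\le\mathbb Ee^{z\Delta_0}\le e^{CNz^2}\qquad\text{for }|z|\le1/4.$$
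Since $w\le N$ and $w^2/N\ge L^{1/5}$, Chernoff bounds give
$$\mathbb P(\mathcal E^c)\le Ce^{-cw^2/N}\le Ce^{-cL^{1/5}}.$$
This proves the assertion on the piles. Moreover $|G|\le C(L+|\bar\Delta|)$ and $\mathbb E\bar\Delta^4\le CL^4$. By the Cauchy-Schwarz inequality,
$$|\Gamma(H_3)-\Gamma(H_2)|\le CL^2\,\mathbb P(\mathcal E^c)^{1/2}\le1. \tag{3.4}$$

*Step 4: the cost of $G$.* Since $G$ is integer-valued, $|G|\le|G|^2$. Therefore
$$|\Gamma(H_2)-\Gamma(H_1)|\le2\big|\mathbb E[H_1\otimes G]\big|+2\,\mathbb E|G|^2. \tag{3.5}$$
The term with $U'$ has zero conditional mean, so
$$\big|\mathbb E[H_1\otimes G]\big|\le\frac{2Lb}s+\frac2K\big|\mathbb E[\Delta H_1]\big|.$$
Using again that $X$ and $X_0$ are centered and independent of $\mathcal G$,
$$\mathbb E[\Delta H_1]=\mathbb E[\Delta\bar H]=\mathbb E[\Delta_0H_0]-\mathbb P(I=1)\frac{JM}2f+Jb\,\mathbb E[I\bar H].$$
The values in Step 1 are independent, so $\mathbb E[\Delta_0H_0](k)=L\mu(k)(k-\rho)$. This measure has norm at most $2N$. Also $JM\le JL\mu(J)\le N$. Hence $|\mathbb E[\Delta H_1]|\le3N+LJb$.

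Finally, $Y\le L$, $Jb\le L$ and $\mathbb E\bar\Delta^2\le3N$. Thus
$$\mathbb E|G|^2\le C\Big(\mathbb EY^2+\frac{\mathbb E\Delta^2}{K^2}+K^2\Big)\le C\Big(\frac{Lb}s+\frac{N+LJb}K+K^2\Big).$$
Adding (3.3), (3.4) and (3.5) and dividing by $L(L-1)$ gives (3.2). ∎

### 3.2 A rule of optimal accuracy

We complete the proof of Theorem 2.3. By Theorem 3.1 of [6], the Fermi-Dirac statistics with $N=\rho L$ balls has a two-site marginal at distance exactly $2\rho(1-\rho)/(L-1)$ from the product of two Bernoulli laws of mean $\rho$. This settles case FD.

In cases MB and BE, use the Fermi-Dirac statistics when $N<L^{2/5}$. The Bernoulli law of mean $\rho$ is at distance $\rho-\mu_\rho(1)\le2\rho^2$ from $\mu_\rho$, so the error is $O(L^{-6/5})$.

When $N\ge L^{2/5}$, use Proposition 3.1 with $Y=M=b=0$, $J=s=1$ and $K=k^-(\rho,L)$. Conditions (3.1) follow from (2.3). The error is at most
$$C\Big(\frac\rho{LK}+\frac{K^2}{L^2}\Big)\le\frac C{L\kappa(L)}.\qquad∎$$

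We call the rule of this subsection the *base rule*.

### 3.3 Rules with hidden piles

Fix an admissible $r$, and constants
$$0<a<\min\Big\{\rho_r,\ 1-\rho_r,\ \frac{2r}{2r+13}\Big\},\qquad\gamma:=a/32.$$

**Definition 3.2.** For $m$ as in (2.5), the rule $\mathcal R_m$ agrees with the base rule when $\rho\notin[a,1-a]$. When $\rho\in[a,1-a]$ it uses Proposition 3.1 with
$$J=1,\quad K=k^-(\rho,m),\quad s=\lfloor\gamma m\rfloor,\quad b=\lfloor L/m\rfloor,\quad M=2b(s-1),$$
and with $Y$ binomial with parameters $(b,1/s)$.

**Lemma 3.3.** *The rule $\mathcal R_m$ is well defined and has accuracy $O(1/(m\kappa(m)))$.*

**Proof.** For $\rho\in[a,1-a]$ we have $p\ge a/4$ in all three cases. Therefore $sY\le sb\le M\le2\gamma L\le pL/4$. Next, $w\ge Nm^{-1/10}$, by (2.3) in cases MB and BE and directly in case FD. Since $b+K=o(Lm^{-1/10})$, all of (3.1) holds.

The first term of (3.2) vanishes, because $s^2\operatorname{Var}Y=b(s-1)=M/2$. This is the matching of two moments that produces pairwise independent bits in [3, 10]. The other three terms are $O(m^{-2})$, $O(1/(m\kappa(m)))$ and $O(\kappa(m)^2/m^2)$. ∎

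**Proof of Theorem 2.6.** At each step, independently, use $\mathcal R_m$ with probability $1/2$ and $\mathcal R_L$ with probability $1/2-\varepsilon$. With the remaining probability $\varepsilon$, put all released balls into one uniformly chosen bin. By Lemma 3.3 and convexity, this rule has accuracy $O(\varepsilon)$.

Let $r_L\to r$ be the conserved density. If $\|Q_L(t)-\pi_r\|\le\delta$, then for every $R$
$$\frac1L\sum_x(\eta_x(t)-R)^+=r_L-\sum_n(n\wedge R)\,Q_L(t)(n)\le r_L-r+\sum_n(n-R)^+\pi_r(n)+R\delta.$$
We can therefore fix $R$ large, and then $\delta$ small, so that $\|Q_L(t)-\pi_r\|\le\delta$ implies
$$\rho(Q_L(t))\in[a,1-a]\qquad\text{and}\qquad\frac1L\sum_x(\eta_x(t)-R)^+\le\frac\gamma{200}. \tag{3.6}$$

*Part 1.* Start from any state satisfying (3.6). The rule $\mathcal R_L$ creates a pile of $\lfloor\gamma L\rfloor$ balls with probability at least $1/\lfloor\gamma L\rfloor-L^{-4}\ge1/L$. The third option puts at least $aL$ balls into one bin. Either event violates (3.6) at the next time. Thus $p_L(T)\ge1-(1-\beta/4)^T\ge cT\beta$, since $T\beta\le2$.

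*Part 2.* Let $s,b$ be the parameters of $\mathcal R_m$, and let $n=\lfloor s/2\rfloor\le m$. The law of $Y$ does not depend on the state, so we may sample in advance both the choices among the three options and the copies of $Y$. Let $S$ be the sum of these copies over those of the first $n$ steps at which $\mathcal R_m$ is chosen. Then
$$\mathbb ES=\frac{nb}{2s}\ge\frac b5,\qquad\operatorname{Var}S\le b+\frac{b^2}s.$$
The Paley-Zygmund inequality gives $\mathbb P(S\ge b/10)\ge c$. If $m=o(L)$, then $b\to\infty$, and this probability tends to one by Chebyshev's inequality.

Suppose that $S\ge b/10$ and that (3.6) holds for all $t\le n$. Outside an event of probability $nL^{-4}$, at least $S$ piles of size $s$ have then been created. A bin that received $k\ge1$ of them holds at least $ks-n\ge ks/2$ balls at time $n$. At least $ks/4$ of these lie above height $R$. Consequently
$$\frac1L\sum_x(\eta_x(n)-R)^+\ge\frac{Ss}{4L}\ge\frac{bs}{40L}\ge\frac\gamma{160},$$
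which contradicts (3.6). Hence $p_L(m)\ge\mathbb P(S\ge b/10)-L^{-3}$. ∎

## 4 Equilibrium properties of the GRBB process

An *equilibrium sequence of density $r$* is a sequence of invariant probability measures of the GRBB process with $L$ bins and $r_LL$ balls, where $r_L\to r$. We do not assume that the invariant measures are unique. In this section we regard
$$\rho:=\rho(Q_L),\qquad v:=\mathbb E\big[(B_1^{L,q})^2\big]\Big|_{q=Q_L}$$
as functions of the configuration. For a chaotic sequence of symmetric measures, the variance of the occupied fraction $\rho$ tends to zero.

We start from the balance equation for the sum of the squared loads. For the uniform rule, such computations appear in Remark 3.2 of [4] and Lemma 3.1 of [9].

**Lemma 4.1.** *Under any invariant measure with $r_LL$ balls,*
$$2r_L\,\mathbb E(1-\rho)=\mathbb E\big(v+\rho-2\rho^2\big). \tag{4.1}$$

**Proof.** Let $\zeta_x=(\eta_x-1)^+$. The average of the $\zeta_x$ is $r_L-\rho$, and the average of $\zeta_x^2-\eta_x^2$ is $\rho-2r_L$. Each $B_x$ has conditional mean $\rho$. The conditional mean increment of $L^{-1}\sum_x\eta_x^2$ is therefore $\rho-2r_L+2\rho(r_L-\rho)+v$. Its expectation vanishes by invariance. ∎

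In cases MB and BE the size of $v$ is governed by a new scale,
$$\varepsilon_L^*:=\frac1{L\,\kappa(\kappa(L))^2},\qquad\text{which satisfies}\qquad\frac1{L\kappa(L)}\ll\varepsilon_L^*\ll\frac1L.$$

**Lemma 4.2.** *In cases MB and BE, if $\alpha_L=o(\varepsilon_L^*)$, then $v\le12\rho+o(1)$ uniformly in the configuration.*

**Proof.** Fix a configuration, and let $B$ be its reassignment vector. Put $K=k^+(L)$ and $J=k^+(K)\le K$, so that $LJ^2\alpha_L\to0$. Define
$$D:=\frac1L\sum_x(B_x-K)^+\ \le\ D':=\frac1L\sum_x(B_x-J)^+=\rho-\frac1L\sum_x(B_x\wedge J).$$
By (2.8) and (2.9),
$$\mathbb ED\le L^{-2}+K\alpha_L,\qquad\mathbb ED'\le K^{-2}+J\alpha_L,\qquad\operatorname{Var}D'\le\frac{3\rho}L+4J^2\alpha_L.$$
Furthermore,
$$\mathbb ED^2\le\mathbb E[DD']\le\mathbb ED\,\mathbb ED'+\tfrac12\mathbb ED^2+\tfrac12\operatorname{Var}D'.$$
Since $\alpha_L\le1/L$ and $K\to\infty$, we have $L\,\mathbb ED\,\mathbb ED'\to0$. It follows that $L\,\mathbb ED^2\le3\rho+o(1)$.

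By exchangeability, $\mathbb E[((B_1-K)^+)^2]\le L\,\mathbb ED^2$. Therefore
$$v\le2\,\mathbb E(B_1\wedge K)^2+2L\,\mathbb ED^2\le2(3\rho+K^2\alpha_L)+6\rho+o(1).\qquad∎$$

We can now show that no attainable order of the rate forces chaos at equilibrium.

**Theorem 4.3.** *In each of the three cases, let $r$ be admissible. The rule $\mathcal R_L$ constructed for this $r$ has the optimal accuracy $O(1/(L\kappa(L)))$, and each of its equilibrium sequences of density $r$ satisfies*
$$\liminf_{L\to\infty}\operatorname{Var}(\rho)>0.$$
*In particular, no subsequence is chaotic.*

**Proof.** The accuracy is given by Lemma 3.3. If the second claim fails, then along a subsequence $\rho$ converges in probability to a constant $\rho_0$. We first show that $a<\rho_0<1-a$.

We have $v\le12\rho+o(1)$. In cases MB and BE this is Lemma 4.2. In case FD all coordinates of $B$ are $0$ or $1$, except for at most one pile of size $s=\lfloor\gamma L\rfloor$. This pile occurs with probability at most $1/s$, and only when $\rho\ge a$. Hence $v\le\rho+\gamma\mathbf 1(\rho\ge a)\le2\rho$. Now (4.1) gives $2r(1-\rho_0)\le13\rho_0$, so $\rho_0\ge2r/(2r+13)>a$.

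In the other direction, $v\ge\sum_n(n\wedge k)^2\mu_\rho(n)-k^2\alpha_L$ for every $k$. Letting first $L$ and then $k$ tend to infinity in (4.1), we find
$$2r(1-\rho_0)\ge\sum_nn^2\mu_{\rho_0}(n)+\rho_0-2\rho_0^2.$$
This excludes $\rho_0=1$ in cases MB and BE, while in case FD we have $\rho_0\le r<1$. By (2.4) the inequality reads $r\ge r(\rho_0)$. Hence $\rho_0\le\rho_r<1-a$.

It follows that $\mathbb P(\rho\notin[a,1-a])\to0$. Run the stationary process for $n=\lfloor s/2\rfloor$ steps, sampling a copy $Y_t$ of $Y$ at every step. The $Y_t$ are independent Bernoulli variables with parameter $1/s$, and each is independent of the state before its step. Their sum converges in law to a Poisson variable of mean $1/2$. The expected number of steps at which $Y_t=1$ but no pile is created is at most
$$\frac ns\,\mathbb P(\rho\notin[a,1-a])+nL^{-4}\to0.$$

Fix an integer $k>4r/\gamma$. With probability bounded away from zero, at least $k$ piles are created in these $n$ steps. As in Section 3.3, the bins that received them hold at least $ks/2$ balls at time $n$. For large $L$ this exceeds the total number $r_LL$ of balls, a contradiction. ∎

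The last theorem shows that $\varepsilon_L^*$ is the threshold for complete condensation.

**Theorem 4.4.** *Consider case MB or case BE.*

1. *If a rule has $\alpha_L=o(\varepsilon_L^*)$, then every equilibrium sequence of density $r\in(0,\infty)$ satisfies $\liminf\mathbb E\rho\ge2r/(2r+13)$.*
2. *If $\varepsilon_L/\varepsilon_L^*\to\infty$, there is a rule with $\alpha_L\le\varepsilon_L$ for large $L$ such that every equilibrium sequence, of any density $r\in(0,\infty)$, satisfies $\mathbb E\rho\to0$.*

**Remark 4.5.** Part 2 applies to $\varepsilon_L=1/L$. So there is a rule that satisfies the chaotic condition of [6] and has the same nonlinear process as independent uniform reassignment, but whose equilibrium leaves all but $o(L)$ bins empty. For this rule, at any positive density $r$, letting $L\to\infty$ and then $t\to\infty$ gives $\pi_r$ for initial data converging in $W$, while the stationary empirical measure converges to $\delta_0$.

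**Proof of Theorem 4.4.** By Lemmas 4.1 and 4.2, $2r_L(1-\mathbb E\rho)\le13\,\mathbb E\rho+o(1)$. This is part 1.

For part 2, write $\kappa_1=\kappa(L)$, $\kappa_2=\kappa(\kappa_1)$ and $\omega=\min\{\varepsilon_L/\varepsilon_L^*,\kappa_2\}$, so that $\omega\to\infty$. Use the base rule when $\rho<\omega^{-1/8}$. Otherwise use Proposition 3.1 with
$$J=k^-(\rho,\kappa_1),\quad K=k^-(\rho,L),\quad b=\lceil\sqrt{\kappa_1}\,\rceil,\quad s=M=\Big\lfloor\frac{\sqrt\omega\,L}{b\,\kappa_2^2}\Big\rfloor,$$
and with $Y$ a Bernoulli variable of parameter $b/s$.

By (2.3) we have $p\ge\rho\kappa_1^{-1/10}\ge\kappa_2^{-1/8}\kappa_1^{-1/10}$, whereas $M\le L\kappa_1^{-1/2}$. Also $w\ge NL^{-1/10}$, and $Jb+K$ is at most a power of $\log L$. So (3.1) holds.

The first term in (3.2) is at most $sb/L^2\le\sqrt\omega\,\varepsilon_L^*$. The second and fourth are at most $L^{-2}$ times a power of $\log L$. The third is at most
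$$\frac{C\kappa_2\sqrt{\kappa_1}}{L\rho\kappa_1}\le\frac{C\kappa_2^{9/8}}{L\sqrt{\kappa_1}}=o(\varepsilon_L^*).$$
The base rule also has accuracy $o(\varepsilon_L^*)$. Therefore $\alpha_L\le C\sqrt\omega\,\varepsilon_L^*\le\varepsilon_L$ for large $L$.

When $\rho\ge\omega^{-1/8}$, a pile of size $sJ$ occurs with probability at least $b/s-L^{-4}\ge b/(2s)$. Since $J\ge\rho\kappa_2/30$, exchangeability gives
$$v\ge\frac{(sJ)^2}L\cdot\frac b{2s}=\frac{sbJ^2}{2L}\ge c\sqrt\omega\,\rho^2\ge c\,\omega^{1/4}.$$
On the other hand, (4.1) implies $\mathbb Ev\le2r_L+1$. By Markov's inequality,
$$\mathbb E\rho\le\omega^{-1/8}+\mathbb P\big(\rho\ge\omega^{-1/8}\big)\le\omega^{-1/8}+C(2r_L+1)\,\omega^{-1/4}\to0.\qquad∎$$

**Remark 4.6.** None of the examples relies on a lack of ergodicity. In any of our rules, use independent uniform reassignment with probability $L^{-4}$ at each step. The chain with a given number of balls then becomes irreducible and aperiodic, as it is for the uniform rule [4]. The accuracy and the exceptional probabilities grow by at most $L^{-4}$, and $v$ changes by $o(1)$, so all the proofs still apply.
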